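\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\def\eps{\varepsilon}
\def\phi{\varphi}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}

\begin{document}
\title{On the summability and decay rate of the fundamental matrix of a monotone triangular Toeplitz matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study half-infinite triangular Toeplitz matrices whose elements $1=a_0>a_1\geq a_2\geq\ldots$ tend to zero and have unbounded partial sums $s_n$.
Their fundamental matrix $u$ is known to decay to zero.
With no further assumption we bound the $n$-th largest element of $u$, and prove for $p>3$ that $u\in l^p$ if and only if $\sum s_n^{-p}<\infty$.
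This criterion fails for every $1<p\leq3$.
When $a$ has a positive decay rate, we find the smallest and the largest decay rate of $u$ compatible with given values $a_1,a_2,a_4,a_8,\ldots$, and characterise equality in the bound of Ford, Savostyanov and Zamarashkin.
\par {\it AMS:} 15A09, 15B05, 60K05.
\end{abstract}

\section{Introduction}
Let $A=[a_{i-j}]_{i\geq j\geq0}$ be a half-infinite lower triangular Toeplitz matrix with $a_0=1$, and let $b=\{b_k\}$ be the first column of $A^{-1}$.
The sequence $u_k=b_0+\ldots+b_k$ is called the \emph{fundamental matrix}.
Throughout the paper $a$ has \emph{monotone slow decay}, which means
\begin{equation}\label{eq:a}
1=a_0>a_1\geq a_2\geq\ldots,\qquad a_k\to0,\qquad s_n=\sum_{k=0}^{n-1}a_k\to\infty .
\end{equation}
The main theorem of Ford, Savostyanov and Zamarashkin~\cite[Thm.~1]{fsz} states that \eqref{eq:a} implies $u_k\to0$.
They measure this decay in $p$--norms and prove~\cite[Thm.~3]{fsz} that the decay rates $\alpha$ of $a$ and $\upsilon$ of $u$ (Definition~\ref{rate} below) satisfy $\upsilon\leq1-\alpha$.
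They leave the sharpness of this bound open and give no bound in the other direction.

Under \eqref{eq:a}, $u$ is a renewal sequence with infinite mean, and $u_k\to0$ is a case of the theorem of Erd\H os, Feller and Pollard~\cite{efp}.
The average of $u_0,\ldots,u_{n-1}$ always has order $1/s_n$, see Erickson~\cite{erickson}.
Finer results use regularity of $a$.
If $a$ is regularly varying with index $-\alpha\in(-1,0)$, then $u_n\sim c_\alpha/s_n$ for $\alpha>1/2$ (Garsia and Lamperti~\cite{gl}), and also if $a_{k-1}-a_k=O(a_k/k)$ (Doney~\cite{doney}).
The latter already gives $\upsilon=1-\alpha$ for the numerical example of~\cite{fsz}.
For $\alpha\leq1/2$ this asymptotic formula can fail, and Caravenna and Doney~\cite{cd} found exactly when it holds.
Semistable tails are treated in~\cite{kt}.
Alexander and Berger~\cite{ab} study products of two renewal sequences, including their summability, when $a_{k-1}-a_k$ is regularly varying.

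Here we assume no regularity and obtain the following results.
\begin{enumerate}
\item The $n$-th largest element of $u$ is at most $C\max_{k\leq n}(k/n)^{1/3}s_k^{-1}$, where $C$ depends only on $a_1$. The exponent $1/3$ cannot be increased.
\item For $p>3$ we have $u\in l^p$ if and only if $\sum s_n^{-p}<\infty$. For $1<p\leq3$ no criterion can depend only on the order of magnitude of $s_n$.
\item If $\alpha>0$ and the values $a_{2^j}$ are prescribed, the smallest and the largest possible $\upsilon$ are given by explicit formulas. For $\alpha>0$ the equality $\upsilon=1-\alpha$ holds if and only if $\log s_n/\log n$ converges.
\end{enumerate}
The main tool is an $l^1$ estimate for the part of $u$ in one dyadic band of frequencies.
Splitting the symbol into short and long steps at a given frequency is a standard device.
Aaronson~\cite[\S2]{aaronson} uses it when $na_n/s_n$ is small enough for the short steps to dominate; our estimate needs no such condition.

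Section~\ref{DEF} fixes the notation and states the band estimate, which is proved in the Appendix.
The three results are established in Sections~\ref{DEC}, \ref{SUM} and~\ref{RATE}, respectively.
Section~\ref{EX} contains a worked example.

\section{Definitions and preliminary estimates}\label{DEF}
We write $f\lesssim g$ if $f\leq Cg$ with an absolute constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

\begin{definition}[cf.~\cite{fsz}]\label{rate}
The \emph{decay rate} of a sequence is the supremum of $1/p$ over all $1\leq p<\infty$ for which it lies in $l^p$. It is zero if there is no such $p$.
\end{definition}

The numbers $d_k=a_{k-1}-a_k$, $k\geq1$, form the law of a random variable $X$, the \emph{step}, with $\PP(X>k)=a_k$ and $\EE\min(X,n)=s_n$.
Let $D(z)=\sum d_kz^k$, and let $S_k$ be the sum of $k$ independent copies of $X$.
Since $(1-z)\sum a_kz^k=1-D(z)$, we have
\begin{equation}\label{eq:au}
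\sum_{n\geq0}u_nz^n=\frac1{1-D(z)},\qquad u_n=\sum_{k\geq0}\PP(S_k=n),\qquad\sum_{k=0}^ma_{m-k}u_k=1 .
\end{equation}
In particular $0\leq u_n\leq1$. The next bounds are classical, see~\cite{erickson}.

\begin{statement}
For $n\geq1$ and $x\geq0$,
\begin{equation}\label{eq:avg}
\sum_{0\leq k<n}u_k\geq\frac n{s_n},\qquad\sum_{x\leq k<x+n}u_k\leq\frac{2n}{s_n}.
\end{equation}
\end{statement}
\begin{proof}
Sum the last identity in \eqref{eq:au} over $0\leq m<n$ and over $x\leq m<x+2n$.
\end{proof}

\begin{definition}
The numbers $\lambda_j=a_{2^j}$, $j\geq0$, are the \emph{samples} of $a$.
We call $a$ \emph{piecewise linear} if it is linear on each interval $[2^j,2^{j+1}]$.
Let $\hat X$ be the least power of two with $\hat X\geq X$, and put
\begin{gather*}
\mu_j=\EE[\hat X;\,\hat X\leq2^j],\qquad V_j=\EE[\hat X^2;\,\hat X\leq2^j],\qquad M_j=\mu_j+2^j\lambda_j,\\
U_j=2^j/M_j,\qquad W_j=V_j+\mu_j^2U_j,\qquad T_j=4^j/W_j .
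\end{gather*}
\end{definition}
All these quantities depend only on the samples, because $\PP(\hat X>2^j)=\lambda_j$.

\begin{statement}
The sequences $M_j,U_j,W_j$ are nondecreasing, $M_0=1$, $U_j\to\infty$, and
\begin{subequations}
\begin{gather}
s_{2^j}\leq M_j\leq2s_{2^j},\qquad M_{j+1}=2M_j-\mu_j,\label{eq:M}\\
s_k\leq\mu_j+k/U_j\qquad\mbox{for all}\quad k\geq1,\label{eq:s}\\
U_j/2\leq T_j\leq U_j(M_j/\mu_j)^2,\qquad T_{j+1}\leq4T_j.\label{eq:T}
\end{gather}
\end{subequations}
\end{statement}
\begin{proof}
We have $M_j=\EE\min(\hat X,2^j)$ and $X\leq\hat X\leq2X$. This gives \eqref{eq:M}, and monotonicity follows.
Since $s_n/n\to0$, we get $U_j\to\infty$.
Next, $s_k\leq\mu_j+k\lambda_j$ and $\lambda_j\leq1/U_j$.
Finally, $V_j\leq2^j\mu_j\leq M_j^2U_j$, so $\mu_j^2U_j\leq W_j\leq2M_j^2U_j$. Together with $W_{j+1}\geq W_j$ this gives \eqref{eq:T}.
\end{proof}

The \emph{symbol} of a summable sequence $v$ on $\mathbb Z$ is $\hat v(\theta)=\sum v_ne^{in\theta}$.
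Its Wiener norm $\|\hat v\|_*=\sum|v_n|$ is submultiplicative. Put
$$
\psi(\theta)=1-D(e^{i\theta}),\qquad I_j=\{\theta\in[-\pi,\pi]:\ 1/4\leq2^j|\theta|\leq\pi\}.
$$
Fix a smooth $\phi:\mathbb R\to[0,1]$ which equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.
Define $2\pi$--periodic functions by $\phi_{-1}=1$ and
$$
\phi_j(\theta)=\phi(2^j\theta)\quad(|\theta|\leq\pi),\qquad\chi_j=\phi_{j-1}-\phi_j,\qquad j\geq0 .
$$
Fix also smooth periodic functions $\tilde\chi_j$ with values in $[0,1]$, supported in $I_j$, equal to $1$ on the support of $\chi_j$, and satisfying $|\tilde\chi_j'|\lesssim2^j$.

\begin{lemma}[band estimate]\label{band}
Let $j\geq0$, $0<\delta\leq1/U_j$, and $\chi\in\{\chi_j,\tilde\chi_j\}$. Then
$$
\left\|\frac{\chi}{\psi+\delta}\right\|_*\lesssim T_j .
$$
If $a$ is piecewise linear and $j\geq1$, then $T_j$ can be replaced by $U_j$.
\end{lemma}

We also need a standard smoothing argument for concentration functions, in the manner of Esseen~\cite{esseen}.
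For $v\geq0$ put $Q_j(v)=\sup_x\sum_{x\leq n<x+2^j}v_n$.

\begin{lemma}\label{low}
Let $v\geq0$ be summable and $0\leq i\leq j$. The Fourier coefficients of $\phi_j\hat v$ are $\lesssim2^{-j}Q_j(v)$ in modulus, and
\begin{equation}\label{eq:Q}
Q_i(v)\lesssim2^{i-j}Q_j(v)+\sum_{t=i+1}^j\|\chi_t\hat v\|_* .
\end{equation}
\end{lemma}
\begin{proof}
The $n$-th coefficient of $\phi_j$ is $\lesssim2^{-j}(1+2^{-j}|n|)^{-2}$ in modulus, which gives the first claim.
Let $\kappa_n=2(\sin y/y)^2$ with $y=n/2^{i+2}$.
Then $0\leq\kappa_n\leq2$, $\|\kappa\|_1\lesssim2^i$, and $\kappa_n\geq1$ for $|n|\leq2^i$. Hence $Q_i(v)\leq\|\kappa*v\|_\infty$.
The symbol $\hat\kappa$ is a triangle supported in $|\theta|\leq2^{-i-1}$, where $\phi_i=1$. Therefore
$\hat\kappa\hat v=\hat\kappa\,\phi_j\hat v+\sum_{t=i+1}^j\hat\kappa\,\chi_t\hat v$.
Bound the coefficients of the first term using $\|\kappa\|_1$, and those of the others using $\|\kappa\|_\infty$.
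\end{proof}

\section{The decay of the largest elements of the fundamental matrix}\label{DEC}
Let $\bar u_n$ be the supremum of $\frac1n\sum_{k\in\Lambda}u_k$ over all sets $\Lambda$ of $n$ indices.

\begin{theorem}\label{thm1}
If \eqref{eq:a} holds, then for every $n\geq1$
$$
\frac1{s_n}\leq\bar u_n\lesssim\left(\frac{\beta_n}n\right)^{1/3},\qquad\mbox{where}\quad
\beta_n=\max\left\{\frac1{(1-a_1)^2},\ \max_{1\leq k\leq n}\frac k{s_k^3}\right\}.
$$
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{eq:avg}.
For $\delta>0$ the function $1/(\psi+\delta)$ is the symbol of the summable sequence $u^\delta_n=\sum_k(1+\delta)^{-k-1}\PP(S_k=n)$, which increases to $u$ as $\delta\downarrow0$.
By \eqref{eq:avg} and \eqref{eq:M}, $Q_J(u^\delta)\leq4U_J$ for every $J\geq0$.
Multiply the symbol by $1=\phi_J+\chi_0+\ldots+\chi_J$, apply Lemmas~\ref{band} and~\ref{low}, and let $\delta\downarrow0$. This gives
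\begin{equation}\label{eq:key}
\bar u_n\lesssim\frac1{M_J}+\frac1n\sum_{j=0}^JT_j .
\end{equation}

Write $\beta=\beta_n$. We claim that
\begin{equation}\label{eq:U}
U_j\leq16\beta\mu_j^2\qquad\mbox{whenever}\quad2^j\leq n .
\end{equation}
Put $x=U_j\mu_j\leq2^j$.
If $x\geq1$, take $k=\lfloor x\rfloor$. Then \eqref{eq:s} gives $s_k\leq2\mu_j$, so $x\leq2k\leq2\beta s_k^3\leq16\beta\mu_j^3$, as required.
If $x<1$, then $1/U_j>\mu_j$, and also $1/U_j\geq\lambda_j\geq1-\mu_j$.
Hence $U_j\leq2\leq2\beta\mu_j^2$, since $\mu_j\geq1-a_1$.

Let $2^J\leq n$, and divide the indices $j\leq J$ into two groups.
If $\mu_j\geq M_j/2$, then $T_j\leq4U_j$ and $U_{j+1}\geq\frac43U_j$, by \eqref{eq:T} and \eqref{eq:M}.
The sum of $T_j$ over this group is therefore $\lesssim U_J\lesssim\beta M_J^2$.
If $\mu_j<M_j/2$, then $M_{j+1}\geq\frac32M_j$, while $T_j\leq16\beta M_j^2$ by \eqref{eq:T} and \eqref{eq:U}.
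The sum over this group is again $\lesssim\beta M_J^2$. Thus
\begin{equation}\label{eq:opt}
\bar u_n\lesssim M_J^{-1}+\beta M_J^2/n\qquad\mbox{whenever}\quad2^J\leq n .
\end{equation}

Put $h=(n/\beta)^{1/3}$. If $h\leq2$, the theorem follows from $\bar u_n\leq1$.
Otherwise let $J\geq1$ be the least index with $M_J\geq h/2$, so that $M_J\leq2M_{J-1}<h$.
Since $h\leq s_n\leq2M_{\lfloor\log_2n\rfloor}$, we have $2^J\leq n$, and \eqref{eq:opt} gives $\bar u_n\lesssim1/h$.
\end{proof}

Since $s_n\to\infty$, we have $\beta_n/n\to0$, so Theorem~\ref{thm1} contains the statement $u_k\to0$.
Denote by $u_n^*$ the $n$-th largest element of $u$. Then $u^*_n\leq\bar u_n=(u_1^*+\ldots+u_n^*)/n$, and we obtain the following.

\begin{corollary}\label{cor1}
Under \eqref{eq:a}, for $0<\sigma\leq1/3$ we have $u_n^*=O(n^{-\sigma})$ if and only if $1/s_n=O(n^{-\sigma})$.
\end{corollary}

\section{A criterion for summability in $p$--norms}\label{SUM}
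We use Hardy's inequality~\cite[Thm.~326]{hlp}: for $p>1$ the $l^p$ norm of the arithmetic means of a sequence is at most $p/(p-1)$ times the $l^p$ norm of the sequence.
With \eqref{eq:avg} it gives
\begin{equation}\label{eq:hardy}
\sum_{k=1}^ns_k^{-p}\leq\left(\frac p{p-1}\right)^p\sum_{k=0}^{n-1}u_k^p,\qquad p>1 .
\end{equation}
For $p>3$ this inequality can be reversed.

\begin{theorem}\label{thm2}
If \eqref{eq:a} holds and $3<p<\infty$, then for every $n\geq1$
$$
\sum_{k=0}^{n-1}u_k^p\leq C_p\left((1-a_1)^{-2p/3}+\sum_{k=1}^ns_k^{-p}\right),
$$
where $C_p$ depends only on $p$. In particular, $u\in l^p$ if and only if $\sum_ks_k^{-p}<\infty$.
\end{theorem}
\begin{proof}
Put $q=p/3>1$. Since $s$ increases, $k^qs_k^{-p}\leq q\sum_{i\leq k}i^{q-1}s_i^{-p}$. Consequently
$$
\beta_m^q\leq(1-a_1)^{-2q}+q\sum_{i\leq m}i^{q-1}s_i^{-p}.
$$
By Theorem~\ref{thm1}, $\sum_{k<n}u_k^p\leq\sum_{m\leq n}\bar u_m^p\leq C^p\sum_{m\leq n}m^{-q}\beta_m^q$.
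Change the order of summation and use $\sum_{m\geq i}m^{-q}\leq\frac q{q-1}i^{1-q}$.
\end{proof}

For smaller $p$ the answer depends on the behaviour of $a$ between its samples.

\begin{statement}\label{linear}
If $a$ satisfies \eqref{eq:a} and is piecewise linear, then for every $1<p<\infty$ we have $u\in l^p$ if and only if $\sum_ks_k^{-p}<\infty$.
\end{statement}
\begin{proof}
By Lemma~\ref{band}, for $j\geq1$ we may replace $T_j$ in \eqref{eq:key} by $U_j\leq2\sum_{2^{j-1}<k\leq2^j}1/s_k$.
Take $J=\lfloor\log_2n\rfloor$. Since $M_J\geq s_n/2$ and $T_0\leq1/d_1$, we get $\bar u_n\lesssim(d_1n)^{-1}\sum_{k\leq n}1/s_k$.
Now apply Hardy's inequality. The converse is \eqref{eq:hardy}.
\end{proof}

The next construction is in the spirit of Shepp's recurrent walks with arbitrarily large steps~\cite{shepp}.

\begin{theorem}\label{thm3}
For any numbers $0<\omega_k<1$, $k\geq1$, with $\omega_k\to0$, there is a sequence $a$ satisfying \eqref{eq:a} such that $a_k\geq\omega_k$ for all $k\geq1$ and $u\notin l^3$.
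\end{theorem}
\begin{proof}
We set $a_k=\eps_i$ for $x_i\leq k<x_{i+1}$, starting from $x_1=1$ and $\eps_1=\max\omega_k$.
Suppose that $x_i$ and $\eps_i$ have been chosen, with $\omega_k\leq\eps_i$ for $k\geq x_i$.
They determine $D_i(z)=\sum_{k\leq x_i}d_kz^k$, and $D_i(1)=1-\eps_i$.
Thus $H=\eps_i/(1-D_i)$ generates a probability law with finite variance.
By Chebyshev's inequality, the law generated by $H^k$ has half of its mass on $O(\sqrt k)$ points.
By H\"older's inequality, the cubes of the coefficients of $H^k$ sum to at least $c_i/k$ for all $k\geq1$, with some $c_i>0$.

Choose $0<\eps_{i+1}\leq\eps_i/2$ so small that $\rho=1-\eps_{i+1}/\eps_i$ satisfies $c_i\sum_{k\geq0}\rho^{3k}/(k+1)\geq i$.
Then choose $x_{i+1}\geq x_i+1/\eps_i$ with $\omega_k\leq\eps_{i+1}$ for $k\geq x_{i+1}$.
The resulting sequence satisfies \eqref{eq:a} and $a_k\geq\omega_k$.
For each $i$, the coefficients of $1/(1-D)$ dominate those of
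$$
\frac1{1-D_i(z)-\rho\eps_iz^{x_{i+1}}}=\frac1{\eps_i}\sum_{k\geq0}\rho^kz^{kx_{i+1}}H(z)^{k+1}.
$$
The cube of a sum of nonnegative numbers is at least the sum of their cubes. Hence $\|u\|_3^3\geq i$ for every $i$.
\end{proof}

\begin{corollary}\label{cor2}
There are two sequences satisfying \eqref{eq:a}, with the same samples and with partial sums of the same order, such that $u\notin l^3$ for the first, while $u\in l^p$ for all $p>1$ for the second.
The criterion of Theorem~\ref{thm2} fails for each $1<p\leq3$, and Corollary~\ref{cor1} fails for each $1/3<\sigma<1$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm3} with $\omega_k=1/\log(k+2)$. Then $s_n\geq n/\log(n+2)$ and $u\notin l^3$, which proves the last two claims.
By \eqref{eq:M}, the piecewise linear sequence with the same samples has partial sums of the same order. Apply Statement~\ref{linear} to it.
\end{proof}

\begin{remark}
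The common points of $r$ independent copies of $\{S_k\}$ form a renewal process with renewal sequence $u_n^r$.
So, under \eqref{eq:a} and for $r\geq4$, there are almost surely infinitely many common points if and only if $\sum s_n^{-r}=\infty$. This test is false for $r=2$ and $r=3$.
\end{remark}

\section{The extreme decay rates of the fundamental matrix}\label{RATE}
The decay rate of a positive nonincreasing sequence $y_n$ is the minimum of $1$ and $\liminf\log(1/y_n)/\log n$.
Using this and $na_n\leq s_n$, we see that the decay rates $\alpha$ of $a$ and $\gamma$ of $\{1/s_n\}$ satisfy
$$
\gamma=\liminf_{n\to\infty}\frac{\log s_n}{\log n},\qquad1-\alpha=\limsup_{n\to\infty}\frac{\log s_n}{\log n}.
$$
We introduce a third exponent by
$$
N(K)=\#\{j\geq0:\ T_j\leq K\},\qquad\tau=\limsup_{K\to\infty}\frac{\log_2K}{N(K)}.
$$
By \eqref{eq:T}, $N(K)$ is finite and $\tau\leq2$. The exponents $\alpha,\gamma,\tau$ depend only on the samples.

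\begin{theorem}\label{thm4}
If \eqref{eq:a} holds, the decay rate $\upsilon$ of $u$ satisfies
$$
\max\bigl\{1-\tau,\ \min(\gamma,\tfrac13)\bigr\}\leq\upsilon\leq\gamma\leq1-\alpha .
$$
\end{theorem}
\begin{proof}
In view of \eqref{eq:hardy} and Theorem~\ref{thm2}, only $\upsilon\geq1-\tau$ needs a proof, and we may assume $\tau<1$.
Fix $\rho>1$ with $\rho\tau<1$, then $\eta>0$ with $\rho\tau<1-3\eta$, and an integer $r>\rho/\eta$.
For $K>0$ let $v^K$ be the probability law with symbol $(1+K\psi)^{-r}$. We claim that
\begin{equation}\label{eq:sup}
\|v^K\|_\infty=O(K^{-\rho}),\qquad K\to\infty .
\end{equation}

Let $K$ be large, and put $L=\lfloor\eta\log_2K\rfloor$ and $R=\lceil\rho\log_2K\rceil$.
Let $\mathcal G$ be the union of the sets $\{j,\ldots,j+L\}$ over all $j$ with $T_j\leq K^{1-3\eta}$.
It has at least $N(K^{1-3\eta})\geq R$ elements.
By \eqref{eq:T}, every $t\in\mathcal G$ satisfies $T_t\leq K^{1-\eta}$ and $U_t\leq K$.
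So Lemma~\ref{band} applies with $\delta=1/K$ and gives
$$
\left\|\frac{\chi_t}{(1+K\psi)^r}\right\|_*\leq\left\|\frac{\chi_t}{1+K\psi}\right\|_*\left\|\frac{\tilde\chi_t}{1+K\psi}\right\|_*^{r-1}\leq(CK^{-\eta})^r\leq\frac{K^{-\rho}}R .
$$
Every maximal run of consecutive integers in $\mathcal G$ has more than $L$ elements.
The $R$ smallest elements of $\mathcal G$ therefore form runs $[i_1,j_1],\ldots,[i_m,j_m]$, listed in increasing order, where $m\leq R/(L+1)+1$ is bounded as $K\to\infty$.
By \eqref{eq:Q},
$$
Q_{i_k}(v^K)\lesssim2^{i_k-j_k}Q_{j_k}(v^K)+K^{-\rho},\qquad k=1,\ldots,m .
$$
The quantity $Q_j(v^K)$ is nondecreasing in $j$ and at most $1$, and $\sum_k(j_k-i_k)=R-m$.
Chaining these $m$ inequalities gives $Q_0(v^K)=O(2^{-R}+K^{-\rho})$, which is \eqref{eq:sup}.

For $y>0$ we have $1/y=(r-1)\int_0^\infty(1+Ky)^{-r}dK$.
Substitute $y=1-D(z)$, $0\leq z<1$, and compare the nonnegative coefficients. This gives $u=(r-1)\int_0^\infty v^K\,dK$, and hence
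$$
\|u\|_p\leq(r-1)\int_0^\infty\|v^K\|_\infty^{1-1/p}\,dK .
$$
By \eqref{eq:sup} the integral converges if $1/p<1-1/\rho$. It remains to let $1/\rho$ decrease to $\tau$.
\end{proof}

\begin{corollary}\label{cor3}
Let \eqref{eq:a} hold and $\alpha>0$. Then $\upsilon=1-\alpha$ if and only if $\log s_n/\log n$ converges.
In particular, $\upsilon=1-\alpha$ if $a_k=k^{-\alpha+o(1)}$.
\end{corollary}
\begin{proof}
Necessity follows from $\upsilon\leq\gamma$.
Conversely, let $s_n=n^{\gamma+o(1)}$ with $\gamma=1-\alpha<1$.
Fix $0<\eta<1$ and apply \eqref{eq:s} with $k=\lfloor2^{j(1-\eta)}\rfloor$.
Here $s_k=2^{j(\gamma-\eta\gamma+o(1))}$, while $k/U_j=2^{j(\gamma-\eta+o(1))}=o(s_k)$.
Since $\eta$ is arbitrary, $M_j/\mu_j=2^{o(j)}$.
By \eqref{eq:T}, $T_j=2^{j(\alpha+o(1))}$, so $\tau=\alpha$ and Theorem~\ref{thm4} applies.
\end{proof}
The first sequence in Corollary~\ref{cor2} shows that the condition $\alpha>0$ cannot be dropped.

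To attain the bound $1-\tau$, we shorten the long steps slightly, so that they cancel the mean contribution of the shorter ones. This confines the walk to a small set.

\begin{lemma}\label{trap}
Let \eqref{eq:a} hold with $\alpha>0$, and fix $\eta>0$ and $J'\geq0$.
Let $Y$ be a step with the same samples as $X$, which is a power of two whenever it exceeds $2^{J'}$.
For every sufficiently large integer $K$ there are an index $J>J'$, a step $Y'$ with the same samples, and a finite set $\Lambda$, such that:
\begin{enumerate}
\item the laws of $Y$ and $Y'$ agree outside $(2^{J'},2^J]$;
\item $\#\Lambda\leq C\,2^{N(K^{1+2\eta})}$, with $C$ independent of $K$;
\item $\sum_{n\in\Lambda}u_n\geq K/4$ for every step law which agrees with that of $Y'$ on $[1,2^J]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $a\in l^q$ for some finite $q$, H\"older's inequality gives $U_j\geq c\,2^{j/q}$ with $c>0$.
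Let $J$ be the least index with $U_J\geq4K$. Then $J=O(\log K)$, and $J>J'$ for large $K$.
Put $L=\lfloor\eta\log_2K\rfloor$; we may assume $L\geq4$.

Call $j<J$ \emph{slow} if $T_j>K^{1+2\eta}$.
For slow $j$ we have $4^j=T_jW_j\geq d_1K^{1+2\eta}$, and $(\mu_j/M_j)^2\leq U_j/T_j\leq4K^{-2\eta}$.
Recall that $2^j\lambda_j=M_j-\mu_j$. For large $K$, every slow $j$ thus satisfies
\begin{equation}\label{eq:slow}
j>\max(J',L),\qquad\mu_j/\lambda_j\leq2^j/16,\qquad1/\lambda_j\leq2U_j,\qquad KW_j\leq4^{j-L}.
\end{equation}
Select the largest slow index, then the largest slow index at least $L$ below it, and so on.
Denote the selected indices by $j_1<\ldots<j_m$, where $m=0$ is allowed, and put $j_0=0$, $j_{m+1}=J$.
Then $j_i-j_{i-1}\geq L$ for $1\leq i\leq m$, so $m\leq J/L$ is bounded as $K\to\infty$.
The intervals $(j_i-L,j_i]$, $1\leq i\leq m$, cover all slow indices. Hence
\begin{equation}\label{eq:count}
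J-mL\leq N(K^{1+2\eta}).
\end{equation}

Put $Y_1=Y\one\{Y\leq2^{j_1}\}$, and $Y_i=Y\one\{2^{j_{i-1}}<Y\leq2^{j_i}\}$ for $2\leq i\leq m+1$.
Each $Y_i$ is a multiple of $g_i=2^{j_{i-1}}$.
For $1\leq i\leq m$ let $c_i=\EE Y_i/(g_i\lambda_{j_i})$.
Let $r_i$ be independent of $Y$, take values in $\{\lfloor c_i\rfloor,\lceil c_i\rceil\}$, and have mean $c_i$. Then $\EE r_i^2\leq c_i^2+c_i$. Define
$$
\xi_i=Y_i-g_ir_i\one\{Y>2^{j_i}\},\qquad
Y'=\begin{cases}\xi_1+\ldots+\xi_m+Y_{m+1},&Y\leq2^J,\\ Y,&Y>2^J.\end{cases}
$$
By \eqref{eq:slow}, $0\leq g_ir_i\leq\mu_{j_i}/\lambda_{j_i}+g_i\leq2^{j_i}/8$.
If $Y'\neq Y$, then $Y=2^j$ with $j_1<j\leq J$, and
$0<Y-Y'=\sum_{i:\,j_i<j}g_ir_i<2^{j-1}$.
So $Y'$ stays in $(2^{j-1},2^j]$. The samples are preserved and the first claim holds.

By construction $\EE\xi_i=0$. Using $g_i\EE Y_i\leq\EE Y_i^2\leq V_{j_i}$ and \eqref{eq:slow}, we find
$$
\EE\xi_i^2\leq\EE Y_i^2+g_i^2\lambda_{j_i}(c_i^2+c_i)\leq2V_{j_i}+\mu_{j_i}^2/\lambda_{j_i}\leq2W_{j_i}\leq2\cdot4^{j_i-L}/K .
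$$
Take $k\leq K$ independent copies of $(Y,r_1,\ldots,r_m)$. Each of the following three events has probability at most $1/4$:
\begin{itemize}
\item some copy of $Y$ exceeds $2^J$, because $K\lambda_J\leq K/U_J\leq1/4$;
\item the sum of the copies of $Y_{m+1}$ exceeds $2^J$, because $K\mu_J/2^J\leq K/U_J\leq1/4$;
\item for some $i$ the sum of the copies of $\xi_i$ exceeds $\sqrt{8m}\,2^{j_i-L}$ in modulus, by Chebyshev's inequality.
\end{itemize}
Let $\Lambda$ consist of the nonnegative sums $y_1+\ldots+y_{m+1}$, where $y_i\in g_i\mathbb Z$, $|y_i|\leq\sqrt{8m}\,2^{j_i-L}$ for $i\leq m$, and $0\leq y_{m+1}\leq2^J$.
With probability at least $1/4$, all $k$ copies of $Y'$ are at most $2^J$ and their sum lies in $\Lambda$.
The probability of this event depends only on the law of $Y'$ on $[1,2^J]$.
Summing over $k=1,\ldots,K$ in \eqref{eq:au} proves the third claim. Finally,
$$
\#\Lambda\leq(2^{J-j_m}+1)\prod_{i=1}^m\left(2\sqrt{8m}\,2^{j_i-j_{i-1}-L}+1\right)\leq C\,2^{J-mL},
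$$
and \eqref{eq:count} gives the second claim.
\end{proof}

\begin{theorem}\label{thm5}
Let \eqref{eq:a} hold and $\alpha>0$.
Among the sequences satisfying \eqref{eq:a} with the same samples as $a$, the largest decay rate of the fundamental matrix is $\gamma$ and the smallest is $1-\tau$. Both are attained.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm4} all the rates lie in $[1-\tau,\gamma]$.
By Statement~\ref{linear} the piecewise linear sequence has $\upsilon=\gamma$.

Since $T_j\geq U_j/2$ grows at least exponentially, $\tau>0$.
Starting from $Y=\hat X$ and $J'=0$, apply Lemma~\ref{trap} for $t=1,2,\ldots$ with $\eta=1/t$, using the output $Y',J$ of each stage as the input $Y,J'$ of the next.
As $N$ is nondecreasing, there are arbitrarily large integers $K$ with
$$
N(K^{1+2\eta})\leq(1+2\eta)(1/\tau+\eta)\log_2K .
$$
We can therefore choose $K_t\to\infty$ so that the sets obtained satisfy $\#\Lambda_t\leq K_t^{1/\tau+o(1)}$.

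The step laws stabilise on every bounded interval.
Their limit has the given samples, and so satisfies \eqref{eq:a} by \eqref{eq:M}.
Its fundamental matrix satisfies, for all $t$ and $1\leq p\leq\infty$,
$$
K_t/4\leq\sum_{n\in\Lambda_t}u_n\leq\|u\|_p\,(\#\Lambda_t)^{1-1/p}.
$$
Thus $u\in l^p$ implies $1/p\leq1-\tau$.
The case $p=\infty$ shows that $\tau\leq1$, and we conclude that $\upsilon\leq1-\tau$.
\end{proof}

\section{Example}\label{EX}
Let $a_0=1$, $a_k=1/2$ for $1\leq k<8$, and
$$
a_k=4^{-t}\qquad\mbox{for}\quad8^t\leq k<8^{2t},\qquad t=1,2,4,8,\ldots
$$
For $3t\leq j<6t$ we have $\lambda_j=2^{-2t}$, $\mu_j\asymp2^{2t}$ and $V_j\asymp2^{5t}$. Hence
$$
M_j\asymp2^{\max(2t,\,j-2t)},\qquad T_j\asymp2^{\max(j-2t,\,2j-6t)} .
$$
The first relation gives $\alpha=1/3$ and $\gamma=1/2$.
By the second, this range of $j$ contributes $\max\{0,\min(x-t,x/2,3t)\}+O(1)$ to $N(2^x)$, and nothing once $t-x$ exceeds a constant.
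Adding the contributions, we obtain
$$
N(2^x)=\min\left(2x-\frac t4,\ \frac{3x+t}2\right)+O(\log x)\qquad\mbox{for}\quad t\leq x\leq2t,\quad t=2,4,8,\ldots
$$
The lower limit of $N(2^x)/x$ is $7/4$, so $\tau=4/7$.
For matrices with these samples the bound of~\cite{fsz} reads $\upsilon\leq2/3$.
Theorem~\ref{thm5} gives $3/7\leq\upsilon\leq1/2$, with both ends attained.

\section{Conclusion}
Under monotone slow decay alone, the partial sums of $a$ determine the $p$--norm of the fundamental matrix for $p>3$, up to factors depending on $p$ and $a_1$. Their order of magnitude does not decide summability for $1<p\leq3$.
When $a$ has a positive decay rate, the extreme decay rates compatible with the values $a_{2^j}$ are $1-\tau$ and $\gamma$.
For $\alpha=0$ the bounds of Theorem~\ref{thm4} remain valid, but we have not determined the smallest rate.

\appendix
\section{Proof of the band estimate}
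Put $\ell=2^j$. We use the following form of the classical Carlson--Beurling inequality.

\begin{lemma}\label{cb}
If $f$ is continuously differentiable, $2\pi$--periodic and supported in $I_j$, then $\|f\|_*\lesssim\sup|f|+\ell^{-1}\sup|f'|$.
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality with weights $1+n^2/\ell^2$ and Parseval's identity give
$\|f\|_*^2\lesssim\ell\int_{I_j}(|f|^2+\ell^{-2}|f'|^2)\,d\theta$. The measure of $I_j$ is at most $2\pi/\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{band}]
Put
$$
\mu=\sum_{k\leq\ell}kd_k,\quad V=\sum_{k\leq\ell}k^2d_k,\quad\lambda=\lambda_j+\delta,\quad w=\lambda+\frac\mu\ell,\quad\eps=\frac{wV+\mu^2}{\ell^2w^2}.
$$
Then $\mu\asymp\mu_j$, $V\asymp V_j$ and $w\asymp1/U_j$, so $w\eps\asymp1/T_j$.
Since $V\leq\ell\mu$ and $\mu\leq\ell w$, we have $\eps\leq2$. Define
$$
\psi_0=\sum_{k\leq\ell}d_k(1-e^{ik\theta}),\qquad P=\lambda+\psi_0,\qquad H=\frac\lambda P,\qquad G=\frac1\lambda\sum_{k>\ell}d_ke^{ik\theta}.
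$$
Here $|H|\leq1$, $\|G\|_*<1$ and $\psi+\delta=P(1-HG)$. Therefore
\begin{equation}\label{eq:series}
\frac\chi{\psi+\delta}=\sum_{n\geq0}\frac{\chi H^n}P\,G^n,\qquad\left\|\frac\chi{\psi+\delta}\right\|_*\leq\sum_{n\geq0}\left\|\frac{\chi H^n}P\right\|_* .
\end{equation}

Let $\theta\in I_j$. For $k\leq\ell$ we have $k|\theta|\leq\pi$.
So the numbers $1-e^{ik\theta}$ lie in one closed quadrant, have modulus $\asymp k/\ell$, and have real part $\asymp k^2/\ell^2$. It follows that
$$
|\psi_0|\asymp\mu/\ell,\qquad\operatorname{Re}\psi_0\asymp V/\ell^2,\qquad|P|\asymp w,\qquad|P'/P|\lesssim\mu/w\leq\ell .
$$
Using $wV\leq\lambda V+\mu^2$, we obtain
$$
1-|H|^2=\frac{2\lambda\operatorname{Re}\psi_0+|\psi_0|^2}{|P|^2}\gtrsim\frac{\lambda V+\mu^2}{\ell^2w^2}\geq\frac\eps2 .
$$
Thus $|H|\leq e^{-c\eps}$ on $I_j$, with an absolute $c>0$. Moreover,
$$
\frac{H'}H-\frac{i\mu}w=\frac iP\sum_{k\leq\ell}kd_k(e^{ik\theta}-1)+\frac{i\mu(w-P)}{wP},
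$$
and $|w-P|\lesssim\mu/\ell$. Hence
$$
\left|\frac{H'}H-\frac{i\mu}w\right|\lesssim\frac V{\ell w}+\frac{\mu^2}{\ell w^2}=\ell\eps .
$$
Multiplication by an integer power of $e^{i\theta}$ preserves the Wiener norm.
We may thus replace the $n$-th function on the right of \eqref{eq:series} by
$f_n=\chi P^{-1}H^n\exp(-i\lfloor n\mu/w\rfloor\theta)$. The estimates above give
$$
|f_n|\lesssim w^{-1}e^{-cn\eps},\qquad|f_n'|\lesssim\ell\,w^{-1}(1+n\eps)e^{-cn\eps}.
$$
By Lemma~\ref{cb},
$$
\sum_{n\geq0}\|f_n\|_*\lesssim\frac1w\sum_{n\geq0}(1+n\eps)e^{-cn\eps}\lesssim\frac1{w\eps}\asymp T_j .
$$

Now let $a$ be piecewise linear and $j\geq1$.
Then $d_k$ is constant on each interval $(m\ell,(m+1)\ell]$, $m\geq1$.
Hence $G=FG_1$, where $F=\ell^{-1}\sum_{0\leq k<\ell}e^{ik\theta}$ and $\|G_1\|_*<1$.
On $I_j$ we have $|F|\leq|\cos(\ell\theta/4)|\leq\cos(1/16)$ and $|(HF)'|\lesssim\ell$.
Lemma~\ref{cb} gives
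$$
\|\chi P^{-1}(HF)^n\|_*\lesssim w^{-1}(1+n)\cos^n(1/16).
$$
Summing the first series in \eqref{eq:series}, we obtain the bound $1/w\asymp U_j$.
\end{proof}

\end{document}
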